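# Existence and Exact Relaxation for Age-Structured Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the age-structured control system of Feichtinger, Tragler and Veliov on a finite horizon, with compact control sets and bounded data that are Lipschitz in the states. Optimal controls need not exist, even among the classical relaxed controls. We determine all limits of control processes. They are exactly the solutions of an explicit extended system in which every period, age and cohort carries a label from a compact group. The extended problem therefore has a solution, and the same value as the original one, without any convexity. For differentiable data and convex sets of boundary and initial controls, this solution satisfies a maximum principle. A smooth example shows that periodic or quasi-periodic oscillations cannot replace the group. For Lipschitz data, step controls of mesh $\delta$ approximate the optimal value within $O(\sqrt\delta)$ if the initial control acts only through the initial condition and a separate cost. Without this restriction the error can decay as slowly as a negative power of $|\log\delta|$.

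**Keywords:** age-structured systems, existence of optimal controls, relaxation, resonance, maximum principle.

**AMS subject classification:** 49J20, 49J45, 49K20, 92D25.

## 1 Introduction

Necessary optimality conditions for age-structured systems are well developed. The maximum principle of Brokate [4] was extended by Feichtinger, Tragler and Veliov [6] to a model covering many problems of harvesting, epidemic control and capital accumulation. Later work treats mixed constraints [12] and infinite horizons [14]. Much less is known about existence, which in [6] is a hypothesis ("Condition E"). The available theorems use special features of the model, such as bilinear dynamics, a smallness condition, or a class of controls that is compact from the outset; see [1, 2, 3, 17].

For ordinary differential equations the question is settled by relaxed controls [16], which give a problem that always has a solution and has the original value. Two examples show why this remedy fails here.

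In the first, we minimize $\int_0^T\int_0^\omega(p^2-y^2)\,da\,dt$ subject to

$$(\partial_t+\partial_a)y=u\in[-1,1],\qquad p(t,a)=\int_0^a y(t,a')\,da',$$

with zero initial and boundary values. Always $|y|\le\min\{t,a\}$. The controls $u=\operatorname{sign}\sin k(t-a)$ give equality, and $p\to0$ as $k\to\infty$. An optimal control would therefore need both $|y|=\min\{t,a\}$ and $p=0$, which is impossible. Relaxed controls add nothing, since the system is linear in $u$. The state itself oscillates from one cohort to the next.

The second example is harvesting with effort $v(t)$ and selectivity $w(a)$:

$$(\partial_t+\partial_a)y=-v(t)w(a)y .$$

For $v=1+\cos kt$ and $w=1+\cos ka$ with large $k$, the cohort born at time $c$ has mean mortality $1+\frac12\cos kc$. For $w=1+\cos2ka$, every cohort has mean mortality $1$. The two sequences of controls have the same joint Young measure. A description of the limit must thus also record the resonances between period, age and cohort.

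Both systems are special cases of the one in the following problem:

$$\text{minimize }\ J=\int_0^\omega l(a,y(T,a))\,da+\int_0^T\!\!\int_0^\omega L(t,a,y,p,q,u,v,w)\,da\,dt \tag{1}$$

subject to

$$(\partial_t+\partial_a)y(t,a)=f(t,a,y,p,q,u,v,w), \tag{2}$$

$$p(t,a)=\int_0^\omega g(t,a,a',y(t,a'),u(t,a'),v(t),w(a'))\,da', \tag{3}$$

$$q(t)=\int_0^\omega h(t,a,y,p,q,u,v,w)\,da, \tag{4}$$

$$y(0,a)=y^0(a,w(a)),\qquad y(t,0)=\varphi(t,q(t),v(t)), \tag{5}$$

$$u(t,a)\in U,\qquad v(t)\in V,\qquad w(a)\in W. \tag{6}$$

The states are $y(t,a)\in\mathbf R^m$, $p(t,a)\in\mathbf R^n$ and $q(t)\in\mathbf R^r$. This is the model of [6], except that $v$ and $w$ may also enter $f,g,h$.

Our main result, Theorem 1, describes the closure of the set of processes of (2)–(6), for compact control sets and bounded data that are Lipschitz in the states. The closure consists of the processes of one explicit extended system. This gives existence without a relaxation gap (Theorem 2). For differentiable data and convex $V,W$, it leads to a maximum principle that needs no existence hypothesis (Theorem 3). The extension involves an infinite-dimensional compact group, and Theorem 4 shows that this group is forced already by one smooth problem of the class in [6]. Theorem 5 shows that resonance can also slow down approximation by step controls, from an algebraic rate to a logarithmic one.

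We know of no earlier closure theorem for nonlinear age-structured control systems, but several of the ideas have a history.

- Oscillations along three families of lines were analysed for uncontrolled hyperbolic systems by Joly, Métivier and Rauch [7]. Métivier and Schochet [10] described the resonant case by Young measures over compact abelian groups. Proposition 2 is a version of their result, also close to Szegedy's limit theory [15], and we prove it in the form needed.
- The profiles of Section 3 are a form of two-scale convergence [11].
- Relaxation of aggregates that depend on the control appears in Djete's work on mean field control with nondegenerate noise [5].
- The sampling argument of Section 7 is borrowed from graph limits [9].

The control problem adds an arbitrary distributed control, which is integrated both along cohorts and across ages, and a feedback through the aggregates and the births. It also requires a converse: every solution of the limit system must be approximable by admissible processes.

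Section 2 defines the extended system, and Section 3 collects its basic properties. The main results are stated in Section 4 and proved in Section 5. Section 6 shows that the labels are necessary. Section 7 treats step controls and verifies Condition E for the contagion model of [6] under monotonicity and convexity conditions.

## 2 The Extended Problem and the Suppositions

Put $D=[0,T]\times[0,\omega]$ and $I=[-\omega,T]$. The point $(t,a)\in D$ belongs to the cohort $c=t-a\in I$. The letter $C$ denotes constants depending only on the data.

**Standing Suppositions.** The sets $U,V,W$ are nonempty compact subsets of Euclidean spaces. The functions $l,L,f,g,h,y^0,\varphi$ are bounded and Carathéodory, that is, Borel in $(t,a,a')$ and continuous in the other variables. The functions $f,g,h,\varphi$ are Lipschitz in $(y,p,q)$, uniformly in the other variables. As in [6], $h_i$ does not depend on $q_j$ for $j\ge i$.

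**Remark 1.** Local bounds and local Lipschitz constants suffice if all controls (6) have solutions on $D$ with a common bound. One then truncates each coordinate of $(y,p,q)$ smoothly beyond this bound. By Theorem 1(b) the extended states obey the same bound, so the truncation is never active. The examples are understood in this way.

**Labels.** Let $\mathbb T=\mathbf R/2\pi\mathbf Z$. Let $\Lambda\subset\mathbf R$ be a vector space over $\mathbf Q$ of countably infinite dimension, for instance the real algebraic numbers. Let $G$ be the group of all homomorphisms $x:\Lambda\to\mathbb T$, with pointwise convergence. It is compact and metrizable, and its characters are $\chi_\lambda(x)=e^{ix(\lambda)}$, $\lambda\in\Lambda$ (see [13]).

A *label* is a point $\theta=(x,\sigma)$ of $\Theta=G\times\mathbb T$. To a point $\kappa=(x_1,x_2,\sigma_1,\sigma_2,\sigma_3)$ of $K=G^2\times\mathbb T^3$ we attach the *period*, *age* and *cohort labels*

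$$\beta=(x_1,\sigma_1),\qquad\alpha=(x_2,\sigma_2),\qquad\gamma=(x_1+x_2,\sigma_3).$$

All groups carry their Haar probability measures, and $E$ denotes expectation. Any two of the three labels are independent. The expectation $E[\,\cdot\,|\beta]$ integrates over $x_2,\sigma_2,\sigma_3$. The expectation $E[\,\cdot\,|\gamma]$ integrates over $x_2,\sigma_1,\sigma_2$ with $x_1+x_2$ fixed.

Labels represent fast phases. Define $\iota:\mathbf R\to G$ by $\iota(s)(\lambda)=\lambda s \bmod 2\pi$, and put

$$\theta_k(s)=(\iota(ks),\ ks^2 \bmod 2\pi).$$

Since $\iota$ is additive, there is a unique point $\kappa_k(t,a)\in K$ with $\beta=\theta_k(t)$, $\alpha=\theta_k(-a)$ and $\gamma=\theta_k(t-a)$.

**Definition 1.** A *generalized control* is a triple of measurable functions $u(t,a,\kappa)\in U$, $v(t,\beta)\in V$, $w(a,\alpha)\in W$. Its *state* is a triple of bounded measurable functions $y(t,a,\gamma)$, $p(t,a,\beta)$, $q(t,\beta)$ satisfying almost everywhere

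$$(\partial_t+\partial_a)y(t,a,\gamma)=E[f(t,a)\,|\,\gamma], \tag{7}$$

$$p(t,a,\beta)=\int_0^\omega E[g(t,a,a')\,|\,\beta]\,da',\qquad q(t,\beta)=\int_0^\omega E[h(t,a)\,|\,\beta]\,da, \tag{8}$$

$$y(0,a,\theta)=y^0(a,w(a,\theta)),\qquad y(t,0,\theta)=\varphi(t,q(t,\theta),v(t,\theta)). \tag{9}$$

The omitted arguments are those of (2)–(4), each with its label. A control together with its state is a *process*.

Equations (7) and (9) mean that

$$y(t,t-c,\gamma)=y^b(c,\gamma)+\int_{\max\{c,0\}}^tE[f(s,s-c)\,|\,\gamma]\,ds, \tag{10}$$

where $y^b(c,\gamma)=\varphi(c,q(c,\gamma),v(c,\gamma))$ for $c>0$ and $y^b(c,\gamma)=y^0(-c,w(-c,\gamma))$ for $c<0$. This formula also defines the trace of $y$ at $t=T$.

The *extended problem* is to minimize

$$J=\int_0^\omega E\,l(a,y(T,a,\gamma))\,da+\int_DE\,L(t,a)\,da\,dt. \tag{11}$$

Controls that do not depend on the labels are called *ordinary*.

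**Definition 2.** A sequence of ordinary processes *converges* to a generalized process if the values (1) converge to the value (11) for every pair of bounded Carathéodory functions $l,L$.

Thus the limit records the joint distribution of all states and controls, and the distribution of the terminal state.

We call the problem *nonresonant* if $f,g,h$ do not depend on $w$ and $L=L_1(t,a,y,p,q,u,v)+L_2(t,a,w)$.

Two standard facts will be used. In both, $\Omega$ and $Z$ are compact metric spaces.

**(F1)** If finite measures on $\Omega\times Z$ with a fixed first marginal converge weakly, then the integrals of bounded Carathéodory functions converge. This holds because $C(\Omega\times Z)$ is dense in $L_1(\Omega;C(Z))$. In particular, the convergence in Definition 2 is weak convergence of two measures on compact sets, and is metrizable.

**(F2)** A finite measure on $\Omega\times Z$ with first marginal $\mu$ is the image of $\mu(ds)\,d\sigma$ under a Borel map $(s,\sigma)\mapsto(s,N(s,\sigma))$, where $\sigma$ is uniform on $\mathbb T$ or on $[0,1]$ ([8], Theorem 6.3 and Lemma 3.22).

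We also fix a measure-preserving map $\sigma\mapsto(\sigma',\sigma'')$ from $\mathbb T$ to $\mathbb T\times[0,1]$.

## 3 Some Basic Properties of the Extended System

For a given generalized control, let $\mathcal A$ map $z=(y,p,q)$ to the right-hand sides of (10) and (8).

**Lemma 1.** *There is a norm, equivalent to the $L_1$-norm and independent of the control, in which $\mathcal A$ has Lipschitz constant $1/2$. Hence every generalized control has a unique state. For an ordinary control this state is the solution of (2)–(5).*

**Proof.** For the difference of two triples put

$$d_0(t)=\int_0^\omega E|\Delta y|\,da,\qquad d_1(t)=\int_0^\omega E|\Delta p|\,da,\qquad d_{i+1}(t)=E|\Delta q_i| .$$

The corresponding quantities $d_i^+$ for their images satisfy

$$d_0^+(t)\le C\int_0^t\sum_jd_j(s)\,ds,\qquad d_i^+(t)\le C\sum_{j<i}d_j(t)\quad(i\ge1). \tag{12}$$

Use the norm $\sum_i\varepsilon^i\int_0^Te^{-Mt}d_i(t)\,dt$ with $\varepsilon<1$. The Lipschitz constant is then at most $C(r+1)\varepsilon+C\varepsilon^{-r-1}/M$. Choose $\varepsilon$ small and then $M$ large. The fixed point is bounded because the data are. For an ordinary control, $\mathcal A$ preserves the triples that do not depend on the labels. Q.E.D.

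For a continuous function $F$ on $D\times K$ write $[F]_k(t,a)=F(t,a,\kappa_k(t,a))$. For $F$ on $I\times\Theta$ write $[F]_k(s)=F(s,\theta_k(s))$.

**Lemma 2.** *In both cases $\int[F]_k\to\int EF$. Moreover, let $F$ be continuous on $D\times K$. For all $t$ and $c$ outside a countable set,*

$$\int_0^\omega\big[F-E[F|\beta]\big]_k(t,a)\,da\to0,\qquad\int_{t_1}^{t_2}\big[F-E[F|\gamma]\big]_k(s,s-c)\,ds\to0, \tag{13}$$

*where $[t_1,t_2]$ is any interval on which $(s,s-c)\in D$.*

**Proof.** By the Stone–Weierstrass theorem it suffices to consider a character multiplied by a continuous function of $(t,a)$, or of $s$. If $P$ is a nonconstant real polynomial and $\rho$ is integrable, then $\int\rho e^{ikP}\to0$, by a change of variable and the Riemann–Lebesgue lemma. This settles the case of $I\times\Theta$.

A character $\chi$ of $K$ gives $[\chi]_k=e^{ikP}$ with

$$P=\lambda_1t-\lambda_2a+n_1t^2+n_2a^2+n_3(t-a)^2 .$$

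If $\lambda_2=n_2=n_3=0$, then $\chi=E[\chi|\beta]$. Otherwise $E[\chi|\beta]=0$, and as a function of $a$,

$$P=(n_2+n_3)a^2-(\lambda_2+2n_3t)a+\text{const}$$

is nonconstant for all $t$ but at most one.

If $\lambda_1=\lambda_2$ and $n_1=n_2=0$, then $\chi=E[\chi|\gamma]$. Otherwise $E[\chi|\gamma]=0$, and along the cohort $c$,

$$P=(n_1+n_2)t^2+(\lambda_1-\lambda_2-2n_2c)t+\text{const}$$

is nonconstant for all $c$ but at most one.

This proves (13). The first claim for $D\times K$ follows from (13) and the case of one variable. Q.E.D.

Let $z_k$ be a uniformly bounded sequence of measurable functions on $D$, or on a subinterval of $I$. Let $z$ be a bounded measurable function of the same variables and of $\kappa$, respectively $\theta$. We say that $z_k$ has the *profile* $z$, and write $z_k\rightsquigarrow z$, if for each $\varepsilon>0$ there is a continuous $F$ with

$$\|z-F\|_1<\varepsilon,\qquad\limsup_k\|z_k-[F]_k\|_1<\varepsilon .$$

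By Lemma 2 this implies $\int z_k\to\int Ez$. The relation is *closed* in the following sense. If $z_k^j\rightsquigarrow z^j$ for each $j$, and $\|z-z^j\|_1+\limsup_k\|z_k-z^j_k\|_1\to0$ as $j\to\infty$, then $z_k\rightsquigarrow z$. For controls $w_k$, profiles refer to the functions $s\mapsto w_k(-s)$.

**Lemma 3.**

*(a) If $z_k\rightsquigarrow z$, and $\Psi$ is Carathéodory and bounded on bounded sets, then $\Psi(\cdot,z_k)\rightsquigarrow\Psi(\cdot,z)$.*

*(b) Every measurable $z$ with values in a compact set $Z$ is the profile of a sequence with values in $Z$.*

*(c) If $z_k\rightsquigarrow z$ in one variable, then on $D$ the sequences $z_k(t)$, $z_k(-a)$, $z_k(t-a)$ have the profiles $z(t,\beta)$, $z(-a,\alpha)$, $z(t-a,\gamma)$.*

*(d) If $z_k\rightsquigarrow z$ on $D$, then $\int_0^\omega z_k\,da\rightsquigarrow\int_0^\omega E[z|\beta]\,da$, and*

$$\int_{\max\{c,0\}}^tz_k(s,s-c)\,ds\ \rightsquigarrow\ \int_{\max\{c,0\}}^tE[z(s,s-c)|\gamma]\,ds .$$

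*The last relation holds on $D$ with $c=t-a$. It also holds in the variable $c\in[T-\omega,T]$ with $t=T$.*

**Proof.** (a) The claim is immediate if $\Psi$ is continuous and Lipschitz in $z$. Such functions are dense in $L_1(\cdot\,;C(B))$, where $B$ is a ball containing all the values. Closedness gives the general case.

(b) Take uniformly bounded continuous $F_j\to z$ in $L_1$. By Lemma 2 we can let $j(k)\to\infty$ so slowly that, for large $k$,

$$\|[F_j-F_{j(k)}]_k\|_1\le\|F_j-F_{j(k)}\|_1+1/j(k)\qquad\text{for all }j\le j(k).$$

Then $z_k=[F_{j(k)}]_k$ has the profile $z$. By (a), $\int\operatorname{dist}(z_k,Z)\to0$. Replace $z_k$ by a measurable selection of nearest points in $Z$.

(c), (d) All these operations are linear and bounded in $L_1$. By closedness it suffices to take $z_k=[F]_k$ and $z=F$ with $F$ continuous. Then (c) is the definition of $\kappa_k$, and (d) follows from (13) by dominated convergence. Q.E.D.

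**Proposition 1.** *Let ordinary controls $u_k,v_k,w_k$ have as profiles the components of a generalized control $(u,v,w)$. Then the corresponding processes converge to the process of $(u,v,w)$.*

**Proof.** Let $\mathcal A_k$ and $\mathcal A$ be the corresponding operators. We claim that $z_k\rightsquigarrow z$ implies $\mathcal A_kz_k\rightsquigarrow\mathcal Az$, including the traces at $t=T$. For the components $y$ and $q$ this follows from Lemma 3(a), (c), (d).

For $p$, restrict $g$ to a compact set $B$ containing all values of $(y,u,v,w)$. Approximate it in $L_1(D\times[0,\omega];C(B))$ by finite sums of continuous products $\rho(a)\tilde g(t,a',\cdot)$. Lemma 3 applies to each product, and closedness proves the claim.

By induction $\mathcal A_k^j0\rightsquigarrow\mathcal A^j0$ for every $j$. By Lemma 1 these iterates are within $C2^{-j}$ of the states, uniformly in $k$. So the states of $(u_k,v_k,w_k)$ have as profile the state of $(u,v,w)$. One more application of the claim gives the same for the terminal traces. Now apply Lemma 3(a) to $L$ and $l$, and integrate. Q.E.D.

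The next proposition goes in the opposite direction: it extracts labels from an arbitrary sequence. Fix a free ultrafilter on $\mathbf N$, and write $\operatorname{Lim}$ for limits along it.

**Proposition 2** (cf. [10, 15]). *Let $\mathcal X$ be a compact metric space and let $X_k:I\to\mathcal X$ be measurable. There exist continuous homomorphisms $\iota_k:\mathbf R\to G$ and a Borel map $X:I\times\Theta\to\mathcal X$ with the following property. Put*

$$R_k(s)=(\iota_k(s),X_k(s)),\qquad R(s,\theta)=(x,X(s,\theta))\quad\text{for }\theta=(x,\sigma).$$

*Then for all bounded Carathéodory functions $F$,*

$$\operatorname{Lim}\int_IF(s,R_k(s))\,ds=\int_IE\,F(s,R(s,\theta))\,ds, \tag{14}$$

$$\operatorname{Lim}\int_DF(t,a,R_k(t),R_k(-a),R_k(t-a))=\int_DE\,F(t,a,R(t,\beta),R(-a,\alpha),R(t-a,\gamma)). \tag{15}$$

**Proof.** *Choice of the frequencies.* Let $\mathcal S$ be the space of real sequences $\tau=(\tau_k)$, modulo those with $\operatorname{Lim}|\tau_k|<\infty$. For $\psi\in C(\mathcal X)$, let $b_{\psi,\tau}$ be the weak limit in $L_2(I)$, along the ultrafilter, of $\psi(X_k(s))e^{-i\tau_ks}$. Its norm depends only on the class of $\tau$.

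Let $\tau^1,\dots,\tau^N$ lie in distinct classes. Expanding the square and using the Riemann–Lebesgue lemma, we get

$$0\le\operatorname{Lim}\Big\|\psi(X_k)-\sum_jb_{\psi,\tau^j}e^{i\tau^j_ks}\Big\|_2^2=\operatorname{Lim}\|\psi(X_k)\|_2^2-\sum_j\|b_{\psi,\tau^j}\|_2^2 .$$

Since $C(\mathcal X)$ is separable, only countably many classes have $b_{\psi,\tau}\ne0$ for some $\psi$. Enclose them in a $\mathbf Q$-subspace $\mathcal S_0\subset\mathcal S$ of countably infinite dimension. Choosing representatives of a basis, we obtain a $\mathbf Q$-linear map $\lambda\mapsto(\lambda_k)$ that induces an isomorphism of $\Lambda$ onto $\mathcal S_0$. Put $\iota_k(s)(\lambda)=\lambda_ks \bmod 2\pi$.

For $\lambda\ne0$ we have $\operatorname{Lim}|\lambda_k|=\infty$. Testing with characters shows that $(s,\iota_k(s))$ becomes uniformly distributed in $I\times G$, and $(t,a,\iota_k(t),\iota_k(-a))$ in $D\times G^2$. The images of Lebesgue measure under $s\mapsto(s,R_k(s))$ have a weak limit, whose $(s,x)$-marginal is therefore $ds\,dx$. Now (F2) provides $X$, and (F1) gives (14).

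*A Fourier estimate.* Let $F(s,R)$ and $\Phi(s,x)$ be continuous, and put $\bar F(s,x)=\int F(s,R(s,(x,\sigma)))\,d\sigma$. We claim that for every interval $\Omega\subset I$,

$$\operatorname{Lim}\ \sup_{\tau\in\mathbf R}\Big|\int_\Omega\big(F(s,R_k(s))-\Phi(s,\iota_k(s))\big)e^{-i\tau s}\,ds\Big|\le\|\bar F-\Phi\|_1 . \tag{16}$$

Choose $\tau_k$ attaining the supremum within $1/k$.

Suppose first that the class of $(\tau_k)$ is outside $\mathcal S_0$. Then so is the class of $(\tau_k-\lambda_k)$, for every $\lambda$. Hence the integral of $\rho(s)\chi_\lambda(\iota_k(s))\psi(X_k(s))e^{-i\tau_ks}$ over $\Omega$ has limit zero for all continuous $\rho,\psi$. Such products span a dense subspace of $C(I\times G\times\mathcal X)$, so the left side of (16) is zero.

Otherwise $\tau_k=\lambda_k+d_k$ for some $\lambda$, with $\operatorname{Lim}d_k=d\in\mathbf R$. By (14) the integral has the limit $\int_\Omega\int_G(\bar F-\Phi)\chi_{-\lambda}e^{-ids}\,dx\,ds$. This proves (16).

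*Proof of (15).* By density and (F1) we may take $F=F_1(t,R_1)F_2(-a,R_2)F_3(t-a,R_3)$, with $F_i$ continuous and $|F_i|\le1$. Let $A_i(s)=F_i(s,R_k(s))$ on $[0,T]$, $[-\omega,0]$ and $I$ for $i=1,2,3$ respectively, and $A_i=0$ elsewhere. The integral on the left of (15) is

$$\iint A_1(s_1)A_2(s_2)A_3(s_1+s_2)\,ds_1\,ds_2=\frac1{2\pi}\int\hat A_1(\tau)\hat A_2(\tau)\hat A_3(-\tau)\,d\tau .$$

For each $i$, this trilinear form is bounded by $\|\hat A_i\|_\infty\prod_{j\ne i}\|A_j\|_2$.

Choose continuous $\Phi_i$ with $|\Phi_i|\le1$ and $\|\bar F_i-\Phi_i\|_1\le\varepsilon$. By (16), replacing the three factors successively by $\Phi_i(s,\iota_k(s))$ changes the limit by at most $C\varepsilon$. Since $\iota_k(t-a)=\iota_k(t)+\iota_k(-a)$, the new limit is

$$\int_D\int_{G^2}\Phi_1(t,x_1)\Phi_2(-a,x_2)\Phi_3(t-a,x_1+x_2).$$

This is within $C\varepsilon$ of the same integral with $\bar F_i$ in place of $\Phi_i$, which is the right side of (15). Q.E.D.

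## 4 The Closure Theorem and the Optimality Condition

**Theorem 1** (Closure). *Let the Standing Suppositions hold.*

*(a) Every sequence of ordinary processes has a subsequence that converges to a generalized process.*

*(b) Every generalized process is the limit of a sequence of ordinary processes. If its control is continuous, one may take*

$$u_k(t,a)=u(t,a,\kappa_k(t,a)),\qquad v_k(t)=v(t,\theta_k(t)),\qquad w_k(a)=w(a,\theta_k(-a)).$$

The budgetary constraint of [6] and its extension are

$$\int_0^\omega b\,u(t,a)\,da\le B(t),\qquad\int_0^\omega E[b\,u(t,a,\kappa)\,|\,\beta]\,da\le B(t), \tag{17}$$

both required almost everywhere. Here $b$ is a row vector, and $B$ is measurable and positive.

**Theorem 2** (Existence). *Under the Standing Suppositions the extended problem has an optimal solution, and its value equals the infimum $J^*$ of problem (1)–(6). If $\rho U\subset U$ for all $\rho\in[0,1]$, the same holds with the constraints (17).*

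For the optimality condition we add the following requirement.

**Supposition D.** The sets $V$ and $W$ are convex. The data are differentiable in $(y,p,q,v,w)$, and the derivatives are bounded Carathéodory functions.

Let $(\hat y,\hat p,\hat q,\hat u,\hat v,\hat w)$ be an optimal generalized process. For row-vector functions $\xi(t,a,\gamma)$, $\eta(t,a,\beta)$, $\zeta(t,\beta)$ define

$$H(t,a,\kappa,y,p,q,u,v,w)=L+\xi f+\int_0^\omega\eta(t,a',\beta)\,g(t,a',a,y,u,v,w)\,da'+\zeta h .$$

With omitted arguments taken along the optimal process, the adjoint system is

$$\begin{aligned}
-(\partial_t+\partial_a)\xi&=E[\nabla_yH\,|\,\gamma],\qquad\xi(T,a,\gamma)=\nabla_yl,\qquad\xi(t,\omega,\gamma)=0,\\
\eta&=E[\nabla_pH\,|\,\beta],\\
\zeta(t,\beta)&=\xi(t,0,\beta)\nabla_q\varphi+\int_0^\omega E[\nabla_qH\,|\,\beta]\,da .
\end{aligned} \tag{18}$$

**Theorem 3** (Maximum principle). *Let the Standing Suppositions and Supposition D hold. For every optimal generalized process of the problem without (17), system (18) has a unique bounded solution, and almost everywhere*

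$$\begin{aligned}
&H(t,a,\kappa,u)\ge H(t,a,\kappa,\hat u(t,a,\kappa))&&\forall u\in U,\\
&\Big(\xi(t,0,\beta)\nabla_v\varphi+\int_0^\omega E[\nabla_vH|\beta]\,da\Big)(v-\hat v(t,\beta))\ge0&&\forall v\in V,\\
&\Big(\xi(0,a,\alpha)\nabla_wy^0+\int_0^TE[\nabla_wH|\alpha]\,dt\Big)(w-\hat w(a,\alpha))\ge0&&\forall w\in W.
\end{aligned}$$

If an ordinary optimal control exists, then by Theorem 2 it is optimal in the extended problem. The solution of (18) is then independent of the labels, and we recover the conditions of [6, Theorem 2].

**Remark 2.** When $v$ enters $h$, the condition for $v$ cannot be replaced by global minimization of $\int H\,da$. Take $\omega=1$, $V=[-1,1]$, $h=v$ and $L=2q^2-v^2$, with the other data zero. Then $\hat v=0$ is optimal, while $\zeta=0$ and $H=-v^2$. The same example shows that the global condition for nondistributed controls in [6, Theorem 3(ii)] needs an additional hypothesis.

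## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 1

Part (b) follows from Lemma 3(b) and Proposition 1. To prove (a), let $(y_k,p_k,q_k,u_k,v_k,w_k)$ be ordinary processes. Write $f_k(t,a)$ for the value of $f$ along the $k$-th process, extended by zero outside $D$.

*Construction of records.* We store all the information about a cohort, a period and an age in one function of one variable. The path of the cohort $c$ is

$$Y_k(c)(t)=y_k^b(c)+\int_0^tf_k(s,s-c)\,ds,\qquad t\in[0,T].$$

These paths are uniformly bounded and uniformly Lipschitz, so they lie in a compact set $\mathcal P\subset C([0,T];\mathbf R^m)$. Let $B_y$ be a closed ball containing the values of all paths in $\mathcal P$, and $B_q$ one containing all values of the $q_k$.

Let $\mathcal M$ be the set of nonnegative measures on $[0,\omega]\times B_y\times U\times V\times W$ whose first marginal is Lebesgue measure. It is compact and metrizable in the weak topology. Let $\mu_k(t)\in\mathcal M$ be the image of Lebesgue measure under

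$$a\mapsto(a,y_k(t,a),u_k(t,a),v_k(t),w_k(a)).$$

Put $\mathcal X=\mathcal P\times\mathcal M\times B_q\times V\times W$ and

$$X_k(s)=(Y_k(s),\mu_k(s),q_k(s),v_k(s),w_k(-s)),\qquad s\in I,$$

giving fixed values to the entries that are undefined. Apply Proposition 2, and call $R_k(s)$ and $R(s,\theta)$ the *records*. Replacing $X(s,(x,\sigma))$ by $X(s,(x,\sigma'))$ does not affect (14) or (15). So we may assume that $R$ depends on $\sigma$ only through $\sigma'$.

*Construction of the limit process.* Let $\Pi$ be the weak limit, along the ultrafilter, of the images of Lebesgue measure on $D$ under

$$(t,a)\mapsto(t,a,R_k(t),R_k(-a),R_k(t-a),u_k(t,a)).$$

Its marginal on the variables other than $u$ is given by (15). Let $N$ be the map that (F2) provides for the variable $u$, and define

$$u(t,a,\kappa)=N\big(t,a,R(t,\beta),R(-a,\alpha),R(t-a,\gamma),\sigma_2''\big). \tag{19}$$

The variable $\sigma_2''$ is independent of the three records. Hence $\Pi$ is also the image of $dt\,da\,d\kappa$ under $(t,a,R(t,\beta),R(-a,\alpha),R(t-a,\gamma),u(t,a,\kappa))$.

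Denote the entries of $X(s,\theta)$ by $Y(s,\theta)$, $\mu(s,\theta)$, $q(s,\theta)$, $v(s,\theta)$, $w(-s,\theta)$. Put

$$y(t,a,\gamma)=Y(t-a,\gamma)(t),\qquad p(t,a,\beta)=\int g(t,a,\cdot)\,d\mu(t,\beta). \tag{20}$$

The same formulas recover $y_k$ and $p_k$ from $R_k$. By (F1), the second expression is continuous in $\mu$. So every bounded Carathéodory function of $(t,a,y,p,q,u,v,w)$ becomes a bounded Carathéodory function of $(t,a)$, the three records and $u$. This function is the same for all $k$ and for the limit.

It follows that the integrals of $L$ converge along the ultrafilter. The terminal integrals converge by (14). It remains to verify the equations.

*Passage to the limit in the equations.* Let $P(s,R)$ and $Q(t,a,R_1,R_2,R_3,u)$ be bounded Carathéodory functions. Let $Q_k(t,a)$ be the value of $Q$ along the $k$-th process, and $Q(t,a)$ its value along the limit. We claim that

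$$P(t,R_k(t))=\int_0^\omega Q_k(t,a)\,da\ \ \forall k\quad\Longrightarrow\quad P(t,R(t,\beta))=\int_0^\omega E[Q(t,a)|\beta]\,da, \tag{21}$$

$$P(c,R_k(c))=\int Q_k(t,t-c)\,dt\ \ \forall k\quad\Longrightarrow\quad P(c,R(c,\gamma))=\int E[Q(t,t-c)|\gamma]\,dt. \tag{22}$$

All equalities hold almost everywhere, and the integrals in (22) are over the part of the cohort lying in $D$.

To prove (21), multiply its hypothesis by $\psi(t,R_k(t))$ with $\psi$ continuous. Integrate in $t$ and pass to the limit. This shows that the difference of the two sides of the conclusion is orthogonal to every function $\psi(t,R(t,\beta))$.

This difference is itself a bounded Borel function of $(t,R(t,\beta))$. Indeed, by (19), the integral of $Q(t,a)$ over $x_2,\sigma_2,\sigma_3$ depends on $\beta$ only through $R(t,\beta)$ and $x_1$, and $x_1$ is an entry of $R(t,\beta)$. Hence the difference vanishes. The proof of (22) is the same, because $x_1+x_2$ is an entry of $R(c,\gamma)$.

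We now apply (21) and (22) four times.

1. Take (22) with $P=Y(t')-Y(0)$ and $Q=\mathbf 1_{\{t\le t'\}}f$, for rational $t'\in[0,T]$. Since the paths are continuous, this gives (7).
2. Take (22) with $Q=0$, and with $P=Y(0)-\varphi(c,q,v)$ for $c>0$ and $P=Y(0)-y^0(-c,w)$ for $c<0$. This gives (9).
3. Take (21) with $P=q$ and $Q=h$. This gives the equation for $q$.
4. Take (21) with $P=\int\psi\,d\mu$ and $Q=\psi(a,y,u,v,w)$, for $\psi$ in a countable dense set of continuous functions. We obtain
$$\int\psi\,d\mu(t,\beta)=\int_0^\omega E[\psi(a',y,u,v,w)\,|\,\beta]\,da' .$$
For almost every $(t,\beta)$ this is an equality of measures, so it holds for all bounded Borel $\psi$. The choice $\psi=g(t,a,\cdot)$, together with (20), gives the equation for $p$.

Thus the sequence converges along the ultrafilter to a generalized process. The convergence is metrizable, so some subsequence converges to this process. Q.E.D.

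### 5.2 Proof of Theorem 2

Theorem 1(a), applied to a minimizing sequence, gives a generalized process with cost $J^*$. By Theorem 1(b), no generalized process costs less.

Now impose (17), and append $q_{r+1}=\int_0^\omega bu\,da$ to $q$. Testing the convergence with $\max\{q_{r+1}-B(t),0\}$ shows that limits of feasible processes are feasible.

Conversely, let a generalized control be feasible, and take $u_k,v_k,w_k$ from Lemma 3(b). By Lemma 3,

$$\rho_k(t)=B(t)\Big/\max\Big\{B(t),\int_0^\omega b\,u_k\,da\Big\}$$

has the profile $1$. The controls $\rho_ku_k$ are feasible and have the profile $u$. By Proposition 1 their costs converge to the cost of the given control. The first argument therefore applies again. Q.E.D.

### 5.3 Proof of Theorem 3

*The adjoint system.* Take as unknown the bounded function $F=E[\nabla_yH|\gamma]$. It determines $\xi$ and the traces of $\xi$ by backward integration along the cohorts. The structure of $h$ then determines $\zeta_r,\dots,\zeta_1$ successively, then $\eta$, and finally a new function $F$. This affine map has Lipschitz constant at most $C/M$ in the norm $\operatorname{ess\,sup}e^{Mt}|F|$. For large $M$ it has a unique fixed point.

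*Construction of variations.* Let $(u,v,w)$ be any generalized control and $\varepsilon\in[0,1]$. Put $v_\varepsilon=\hat v+\varepsilon(v-\hat v)$ and $w_\varepsilon=\hat w+\varepsilon(w-\hat w)$. Consider (7)–(11) with these side controls, and with each function $\Psi\in\{f,g,h,L\}$ replaced by $(1-\varepsilon)\Psi(\hat u)+\varepsilon\Psi(u)$. The operator of this system is a convex combination of two contractions from Lemma 1. Let $z_\varepsilon=(y_\varepsilon,p_\varepsilon,q_\varepsilon)$ be its fixed point and $J_\varepsilon$ the cost.

This mixed system is realized by a generalized control. Replace every $\sigma_i$ by $\sigma_i'$ in all controls and states. Use $u$ where $\sigma_2''<\varepsilon$, and $\hat u$ elsewhere. Both $E[\,\cdot\,|\beta]$ and $E[\,\cdot\,|\gamma]$ integrate over $\sigma_2''$, so this gives a generalized process with cost $J_\varepsilon$. Hence $J_\varepsilon\ge J_0$.

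*Sensitivity.* By Lemma 1, $\|z_\varepsilon-\hat z\|_1\le C\varepsilon$. Then (10) gives $\int_0^\omega E|\Delta y(t,a)|\,da\le C\varepsilon$ for all $t$. Since $\gamma$ and $\beta$ are independent, (8) gives $|\Delta p|\le C\varepsilon$, and then successively $|\Delta q_i|\le C\varepsilon$, almost everywhere. Gronwall's inequality along each cohort gives $|\Delta y|\le C\varepsilon$.

*The increment of the cost.* Multiplying the state equations by $\xi,\eta,\zeta$, we can write

$$\begin{aligned}J_\varepsilon={}&\int_0^\omega E\,l(a,y_\varepsilon(T,a))\,da-\int_0^TE\,\zeta q_\varepsilon\,dt\\&+\int_DE\big[(1-\varepsilon)H(z_\varepsilon,\hat u,v_\varepsilon,w_\varepsilon)+\varepsilon H(z_\varepsilon,u,v_\varepsilon,w_\varepsilon)-\xi(\partial_t+\partial_a)y_\varepsilon-\eta p_\varepsilon\big].\end{aligned}$$

Subtract $J_0$ and expand to first order. The remainder is $o(\varepsilon)$ by dominated convergence. By (18), the terms with $\Delta y$ in the integral over $D$ add up to $-\int_DE\,(\partial_t+\partial_a)(\xi\Delta y)$. Together with the terminal term they leave

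$$\int_0^\omega E\,(\xi\Delta y)(0,a)\,da+\int_0^TE\,(\xi\Delta y)(t,0)\,dt .$$

Insert (9) here. By (18), all terms with $\Delta p$ and $\Delta q$ cancel. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain

$$0\le\int_DE[H(u)-H(\hat u)]+\int_0^TE[\Gamma_v(v-\hat v)]\,dt+\int_0^\omega E[\Gamma_w(w-\hat w)]\,da,$$

where $\Gamma_v$ and $\Gamma_w$ are the expressions in large parentheses in the theorem.

Now vary one control at a time, setting it equal to a point of a countable dense set on an arbitrary measurable set. This yields the three pointwise conditions. Q.E.D.

## 6 Necessity of the Labels

Let $G'$ be any compact metrizable abelian group. Replacing $G$ by $G'$ in Definition 1 gives the *$G'$-extension* of the problem. The trivial group gives three independent labels. The circle adds periodic oscillations, and tori add quasi-periodic ones.

**Theorem 4.**

*(a) There is a problem of the class in [6], with $C^\infty$ data, scalar states, $f=0$ and $V=W=[0,1]$, whose $G'$-extension has an optimal solution if and only if there is a continuous homomorphism of $G'$ onto $G$. In particular, no torus of finite or countable dimension suffices.*

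*(b) There is a problem (1)–(6) for which no $G'$-extension has an optimal control independent of $\sigma_1,\sigma_2,\sigma_3$.*

*(c) Under the Standing Suppositions, every nonresonant problem has an optimal generalized control independent of $x_1,x_2$.*

**Proof.** (a) Every compact metric space is a continuous image of the Cantor set $\mathcal C\subset[0,1]$. Fix a continuous surjection $\pi:\mathcal C\to G$, with Borel right inverse $\varsigma(x)=\min\pi^{-1}(x)$. Let $\nu$ be the distribution of $\varsigma$ under Haar measure, and $\nu_j$ its moments.

Let $L_0\ge0$ be a smooth function on $\mathbf R^3$ whose zero set is the closed set

$$\{(y,v,w)\in\mathcal C^3:\ \pi(y)=\pi(v)+\pi(w)\}.$$

Put

$$g(a,a',y)=\sum_{i\ge0,\,j\ge1}b_{ij}(a)\,(a')^i(y^j-\nu_j).$$

Here the $b_{ij}$ are nonzero smooth functions with disjoint supports in $(0,1)$. They are chosen so small that the series converges, with all derivatives, on compact sets. Take $T=\omega=1$ and

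$$f=0,\qquad y^0=w,\qquad\varphi=v,\qquad l=0,\qquad L=L_0(y,v,w)+p^2 .$$

Suppose that $\Phi:G'\to G$ is a continuous surjective homomorphism. It preserves Haar measure. The controls $v=\varsigma(\Phi x_1)$ and $w=\varsigma(\Phi x_2)$ give $y=\varsigma(\Phi(x_1+x_2))$, $p=0$ and $J=0$. Taking $G'=G$ and using Theorem 2, we find $J^*=0$. Every $G'$-extension contains the ordinary controls, so its infimum is zero as well.

Conversely, let a process of the $G'$-extension have zero cost. From $p=0$ we get, for almost every $t$ and all $i,j$,

$$\int_0^1a^i\,\big(E\,y(t,a,\gamma)^j-\nu_j\big)\,da=0 .$$

So $y(t,a,\cdot)$ has distribution $\nu$ for almost every $(t,a)$. Fix such a point at which also $EL_0=0$. The maps $A_1=\pi\circ v$, $A_2=\pi\circ w$, $A_3=\pi\circ y$ satisfy

$$A_3(x_1+x_2,\sigma_3)=A_1(x_1,\sigma_1)+A_2(x_2,\sigma_2)\quad\text{a.e.},$$

and $A_3$ has the Haar distribution on $G$. By Fubini's theorem each $A_i$ is almost everywhere independent of $\sigma_i$.

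For $\lambda\in\Lambda$, the unimodular functions $e_i=\chi_\lambda\circ A_i$ satisfy $e_3(x_1+x_2)=e_1(x_1)e_2(x_2)$. Their Fourier coefficients therefore obey

$$\hat e_1(\chi)\hat e_2(\chi')=0\qquad\text{for distinct characters }\chi,\chi'\text{ of }G'.$$

Hence $e_1,e_2,e_3$ are constant multiples of a single character $\chi'_\lambda$ of $G'$. The map $\lambda\mapsto\chi'_\lambda$ is a homomorphism. It is injective because $Ee_3=0$ for $\lambda\ne0$. By Pontryagin duality [13], its dual is a continuous homomorphism of $G'$ onto $G$.

The character group of a torus is free abelian, so it contains no copy of $\Lambda$.

(b) Take $T=\omega=1$, $W=[-1,1]$ and

$$f=0,\qquad y^0=w,\qquad\varphi=0,\qquad h=yw,\qquad l=0,\qquad L=1-w^2+q^2 .$$

The control $w=\operatorname{sign}\sin\sigma_2$ has zero cost. A control $w(a,x_2)$ with zero cost would have $|w|=1$ and $q=0$ almost everywhere, where

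$$q(t,x_1)=\int_t^1\int_{G'}w(a-t,x_1+x_2)\,w(a,x_2)\,dx_2\,da .$$

This function is continuous and equals $1$ at $(0,0)$, a contradiction.

(c) Take an optimal generalized control and a measure-preserving map $e:\mathbb T\to\Theta$. Let $\tilde\kappa\in K$ have period label $e(\sigma_1)$, cohort label $e(\sigma_3)$, and second circle coordinate $\sigma_2$. Then $\tilde\kappa$ has the Haar distribution. Its conditional distribution given $\beta$, or given $\gamma$, is the Haar distribution conditioned on its own period label, or cohort label.

Consider the control $u(t,a,\tilde\kappa)$, $v(t,e(\sigma_1))$, $w(a,e(\sigma_2))$. Since $w$ is absent from $f,g,h$, its state is $y(t,a,e(\sigma_3))$, $p(t,a,e(\sigma_1))$, $q(t,e(\sigma_1))$. The expectations of $l$, $L_1$ and $L_2$ are unchanged. Q.E.D.

## 7 Some Applications

### 7.1 Step controls

Let $T$ and $\omega$ be integer multiples of $\delta$, and put $I_i=[i\delta,(i+1)\delta)$. A *step control* is an ordinary control in which $v$ and $w$ are constant between grid points, and $u$ is constant on each cell $\{t\in I_j,\ t-a\in I_i\}$. Let $J^*_\delta$ be the infimum of (1) over step controls, without the constraint (17).

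**Theorem 5.**

*(a) Let the Standing Suppositions hold and the problem be nonresonant. Let all data be Lipschitz in $(t,a,a',y,p,q)$, uniformly in the controls. Then $0\le J^*_\delta-J^*\le C\sqrt\delta$.*

*(b) There is a problem of the class in [6], with Lipschitz data and an ordinary optimal control, such that $J^*_\delta-J^*\ge C^{-1}|\log\delta|^{-15}$ for $\delta=1/2,1/3,\dots$*

**Proof.** (a) Fix an ordinary process and write it in the coordinates $(t,c)$. Extend $y,p,u$ by constants outside $D$. Choose independent points $s_i$, uniform in $I_i$, and put $S(s)=s_i$ on $I_i$. Define

$$(\tilde y,\tilde p,\tilde u)(t,c)=(y,p,u)(S(t),S(c)),\qquad(\tilde q,\tilde v)=(q,v)\circ S,\qquad\tilde w(a)=w(-S(-a)).$$

Then $(\tilde u,\tilde v,\tilde w)$ is a random step control. Let $\tilde{\mathcal A}$ be its operator. We show that $\tilde z=(\tilde y,\tilde p,\tilde q)$ is almost a fixed point.

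Let $h^*(t,c)$ be the value of $h$ along the given process, extended by zero outside $D$. For $t\in I_j$ we have, almost surely,

$$\tilde q(t)=\int_Ih^*(s_j,c)\,dc,\qquad(\tilde{\mathcal A}\tilde z)_q(t)=\delta\sum_ih^*(s_j,s_i)+O(\delta).$$

The error comes from the Lipschitz dependence on $(t,a)$ and from the two cells cut by the boundary of $D$. Given $s_j$, the summands with $i\ne j$ are independent and of size $O(\delta)$, and their means are $\int_{I_i}h^*(s_j,c)\,dc$. Their sum has variance $O(\delta)$. So the two displayed quantities differ by $O(\sqrt\delta)$ in mean.

The same argument applies to the other components on each cell $I_j\times I_i$ contained in $D$. For $p$, condition on $s_j,s_i$ and sum over the other cohorts. For $y$ and its terminal trace, condition on $s_i$ and sum over the other periods. The two starting values in (10) differ by $O(\delta)$, because the same map $S$ is used for periods, ages and cohorts. The remaining cells have total area $O(\delta)$.

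Thus $\|\tilde z-\tilde{\mathcal A}\tilde z\|_1$ has mean $O(\sqrt\delta)$. By Lemma 1, so does the $L_1$-distance from $\tilde z$ to the state of the step control. By (12), the terminal trace of that state is within $O(\sqrt\delta)$ of $y(T,S(c))$ in the same sense.

For $i\ne j$ the pair $(s_j,s_i)$ is uniform in $I_j\times I_i$. Hence the integrals of $L_1$, $L_2$ and $l$, evaluated on the sampled functions, have means within $O(\delta)$ of their original values. Some realization of the step control therefore costs at most $J(u,v,w)+C\sqrt\delta$, with $C$ independent of the process.

(b) The problem will force a long chain of frequency doublings. Let $T=\omega=1$, let $V=W$ be the closed unit disc in $\mathbf C$, and take $f=0$, $\varphi=v$, $y^0=0$, $l=0$. For $j\ge1$ put

$$t_j=1-\frac1{j+1},\qquad\ell_j=\frac1{100(j+1)^3},\qquad N_j=(t_j-3\ell_j,\ t_j+3\ell_j).$$

The intervals $N_j$ are disjoint, and so are the difference sets $N_{j+1}-N_j$. Let $b_1(t,a)$ be the distance from $(t,t-a)$ to the complement of $\bigcup_jN_{j+1}\times N_j$. Let $b_0(t)$ be the distance from $t$ to the complement of $N_1$. Take

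$$L=1-|v|^2+b_1(t,a)\,|v-wy^2|^2+b_0(t)\,|v-e^{it}|^2 .$$

Zero cost is attained by $v=e^{i2^{j-1}t}$ on $N_j$ and $w=e^{i2^ja}$ on $N_{j+1}-N_j$, with $v=w=1$ elsewhere.

Let a step control have cost $\varepsilon^2$. Fix $n\ge2$ and put $\rho=\varepsilon\ell_n^{-3/2}$. Assume that $\rho\le c_0\ell_n$, where $c_0$ is a small absolute constant. All constants in the $O(\cdot)$ terms below are absolute.

Let $M_j=[t_j-\ell_j,t_j+\ell_j]$ and $s\in[0,\ell_n]$. The weights $b_0,b_1$ are at least $\ell_n$ on the sets where they are used below. So each of the following averages is at most $\rho$:

- that of $1-|v|$ over $M_j+s$, for $j\le n$;
- that of $|v-e^{it}|$ over $M_1+s$;
- that of $|v(t)-w(t-c)v(c)^2|$ over $(M_{j+1}+s)\times(M_j+s)$, for $j<n$.

Put $d(t)=v(t+s)\overline{v(t)}$. The points $(t,c)$ and $(t+s,c+s)$ have the same age, hence the same value of $w$. Also

$$1-|w|\le1-|v(t)|+|v(t)-wv(c)^2| .$$

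It follows that $|d(t)-d(c)^2|$ has average $O(\rho)$ over $M_{j+1}\times M_j$. Thus $d$ is within $O(\rho)$ of a constant, on average, over each of $M_2,\dots,M_n$. Over $M_1$ it is within $O(\rho)$ of $e^{is}$ on average. Denoting by $z_j(s)$ the average of $d$ over $M_j$, we obtain

$$z_1(s)=e^{is}+O(\rho),\qquad|z_j|=1-O(\rho),\qquad z_{j+1}=z_j^2+O(\rho).$$

The functions $z_j$ are continuous and $z_j(0)>0$. Let $\vartheta_j$ be their continuous arguments with $\vartheta_j(0)=0$. Then $\vartheta_1=s+O(\rho)$ and $\vartheta_{j+1}=2\vartheta_j+O(\rho)$. For small $c_0$ this gives

$$\vartheta_n(\ell_n)\ge2^{n-1}(\ell_n-O(\rho))\ge2^{n-2}\ell_n .$$

On the other hand, $v$ has total variation at most $2/\delta$. So $z_n$ has Lipschitz constant at most $1/(\delta\ell_n)$. Since $|z_n|\ge1/2$, we get $\vartheta_n(\ell_n)\le2/\delta$.

These two bounds contradict each other for some $n\le C|\log\delta|$. For this $n$ we must have $\rho>c_0\ell_n$, that is, $\varepsilon^2>c_0^2\ell_n^5\ge C^{-1}|\log\delta|^{-15}$. Q.E.D.

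We do not claim that the exponents $1/2$ and $15$ are optimal.

### 7.2 The contagion model

Theorem 2 reduces Condition E to a question about one process: can an optimal generalized control be replaced by an ordinary one at no extra cost? We answer it for the first model of [6]. This is to minimize $\int_D[d(a)y+c_1(u)]$ subject to

$$(\partial_t+\partial_a)y=S(t,a)\Phi(p)-u\,\Xi(y),\qquad p(t,a)=\int_0^\omega m_0(a,a')y(t,a')\,da',$$

with $u\in[0,u_{\max}]$ and prescribed initial and boundary values.

**Corollary 1.** *Let $S,m_0,d$ be measurable, bounded and nonnegative. Let $\Phi$ be nonnegative, nondecreasing and Lipschitz, and let $c_1$ be continuous and convex. Suppose that all ordinary trajectories exist on $D$ and take values in a compact interval on which $\Xi\in C^1$ is positive, nondecreasing and log-concave. Then an ordinary optimal control exists, with or without the constraint (17).*

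**Proof.** Take an optimal generalized process. By Theorem 1(b), $y$ has values in the same interval. Since $\beta$ and $\gamma$ are independent, $p=\int m_0\,Ey\,da'$ does not depend on the labels.

Let $\Gamma$ be a primitive of $1/\Xi$. It is increasing and concave. The function $\psi=(1/\Xi)\circ\Gamma^{-1}$ is convex, because $\psi'=-(\Xi'/\Xi)\circ\Gamma^{-1}$. Equation (7) becomes

$$(\partial_t+\partial_a)\Gamma(y)=S\Phi(p)\,\psi(\Gamma(y))-E[u|\gamma].$$

Put $\bar u=Eu$ and $\bar y=\Gamma^{-1}(E\Gamma(y))$. Jensen's inequality gives $\bar y\le Ey$ and

$$(\partial_t+\partial_a)\bar y\ge S\,\Phi\Big(\int_0^\omega m_0\bar y\,da'\Big)-\bar u\,\Xi(\bar y).$$

Let $y^*$ be the state of the ordinary control $\bar u$. It has the same initial and boundary values as $\bar y$. Gronwall's inequality for $\int_0^\omega\max\{y^*-\bar y,0\}\,da$ gives $y^*\le\bar y\le Ey$.

Since $d\ge0$ and $c_1(\bar u)\le Ec_1(u)$, the control $\bar u$ costs no more than the generalized optimum. Averaging also preserves (17). Q.E.D.
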